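\documentclass[british]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,geometry,parskip,babel}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{notation}[thm]{Notation}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IC}{\mathbb{C}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}

\title{Reconstructing the Direction of Influence in a Multi-group Curie-Weiss Model with Non-reciprocal Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

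\begin{document}
\maketitle

\begin{abstract}
\noindent The coupling matrix of a multi-group Curie-Weiss model is symmetric, so it cannot say which of two groups influences the other. We drop the symmetry, let the voters revise their votes by Glauber dynamics, and reconstruct the directed coupling matrix from independent samples of the stationary distribution. No time-ordered data are used. For $M$ groups of at least $75M^3$ voters each, we prove that this distribution determines the matrix for almost all couplings and revision rates, at any interaction strength and without knowledge of the rates. For any known rates, the same holds for almost all couplings under a larger bound on the group sizes. We then find how many observations are needed when the rates are equal, the $N$ voters are divided in fixed proportions, and the sample comes from the vicinity of a linearly stable equilibrium. For almost every matrix, the threshold is of order $N^2$ at the disordered equilibrium, and of order $N$ at an ordered one if $M\geq3$. An explicit estimator, which solves one linear system, attains both thresholds.
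\end{abstract}

\section{Introduction}

The Ising model and its mean-field version, the Curie-Weiss model, explain macroscopic order through pairwise interactions between binary spins. Their probability measures are also the equilibria of a simple dynamics, due to Glauber \cite{Gl}, in which each spin is repeatedly redrawn in the field of the others. This second description underlies their use in the social sciences, where a spin is an opinion that its holder reconsiders from time to time \cite{BD}.

For a heterogeneous population, one divides the voters into $M$ groups and collects the interactions in a coupling matrix $J$ (see, e.g., \cite{KT}). A Hamiltonian only registers the symmetric part of $J$. The dynamics has no such restriction: one group may follow another that ignores or opposes it. The stationary distribution then has no known general formula, and even two groups can sustain oscillations \cite{CFT}.

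Estimators for symmetric $J$ go back to \cite{FVC}, and \cite{FV} treats low temperatures by considering one phase at a time. Independent groups and incomplete observations are studied in \cite{BNT}. Our starting point is the article \cite{BFGT} by Ballesteros, Franco Cordova, Guillen, and Toth. For two interacting groups, it estimates $J$ at high temperature by inverting an empirical covariance matrix, and it estimates the limiting voting margins at low temperature. One of its stated motives is to understand how an influential group affects the decisions of another. This raises a question that a symmetric model cannot pose: do the results of independent votes reveal who influences whom?

Covariances do not. They supply $M(M+1)/2$ numbers for $M^2$ unknowns, and Gaussian stationary models are identifiable only under restrictions on the interaction graph \cite{DHADH}. The closest earlier work is that of Dettmer, Nguyen, and Berg \cite{DNB}, continued in \cite{DB}. They proposed to infer asymmetric Ising couplings from higher correlations of the stationary state, and supported this by mean-field expansions and simulations. The idea that non-Gaussian features reveal direction is also central to \cite{SHHK}, and \cite{RH} applies it to processes with linear drift. In the opposite direction, certain directed Ising models on lattices have exactly the stationary distribution of a symmetric model \cite{GB}. We know of no earlier identifiability theorem or sharp sample size for the non-reciprocal Curie-Weiss model.

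We obtain two kinds of results.
\begin{enumerate}
\item \emph{The direction of influence is determined.} If every group has at least $75M^3$ voters, then for almost all couplings and revision rates, no other coupling matrix yields the same stationary distribution, whatever its rates. The statement is exact for finite populations. It assumes nothing about signs, sparsity, temperature, or the long-time behaviour of the mean-field dynamics. A second argument covers any known rates, including equal ones, under a larger bound on the group sizes.
\item \emph{Its statistical cost is a power of the population size $N$.} Suppose the rates are equal, the proportions of the groups are fixed, and the sample comes from one stable phase. For almost every $J$, an explicit estimator is consistent once the number of observations $n$ satisfies $n\gg N^2$ in the disordered phase, or $n\gg N$ in an ordered phase. No estimator is consistent if $n\ll N^2$, respectively if $n\ll N$ and $M\geq3$. For two groups in an ordered phase, any $n\to\infty$ suffices.
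\end{enumerate}
There are limitations. We do not know whether the exceptional null sets are empty. When every group is a single voter, which is the setting of \cite{DNB}, we only prove that almost every matrix is determined up to finitely many possibilities, and only for $M\geq200$.

Section \ref{sec:model} defines the model and Section \ref{sec:sampling} the sampling scheme. The estimators are given in Section \ref{sec:est}. Section \ref{sec:results} states the main results, Theorems \ref{thm:id} and \ref{thm:n}. Section \ref{sec:example} contains an example, and Section \ref{sec:proofs} the proofs.

\section{\label{sec:model}The Non-reciprocal Curie-Weiss Model}

There are $M\geq2$ groups of known sizes $N_1,\ldots,N_M$, and $N:=\sum_\lambda N_\lambda$. For a voting configuration $x\in\{-1,1\}^N$, the voting margin $S_\lambda(x)$ is the sum of the votes in group $\lambda$, and $x^i$ is the configuration with vote $i$ reversed. The coupling matrix is an arbitrary $J\in\IR^{M\times M}$. Its entry $J_{\lambda\mu}$ measures the influence of group $\mu$ on group $\lambda$. A voter $i$ in group $\lambda$ experiences the field
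\[
h_i(x):=\sum_{\mu=1}^MK_{\lambda\mu}S_\mu(x)-K_{\lambda\lambda}x_i,\qquad K_{\lambda\mu}:=\frac{J_{\lambda\mu}}{\sqrt{N_\lambda N_\mu}},
\]
which does not depend on $x_i$. If $N_\lambda=1$, then $J_{\lambda\lambda}$ has no effect, and we fix it at $0$.

\begin{defn}
Let $r\in(0,\infty)^M$. Each voter $i$ in group $\lambda$ redraws their vote at rate $r_\lambda$, choosing $\pm1$ with probability $(1\pm\tanh h_i(x))/2$. We write $\IP_{J,r}$ for the stationary distribution of this irreducible Markov process, and $\IP_J$ if all rates equal $1$.
\end{defn}

The measure $\IP=\IP_{J,r}$ is invariant under permutations within groups and under $x\mapsto-x$. If $r(i)$ denotes the rate of voter $i$, it is characterised by
\begin{equation}
\sum_{i=1}^Nr(i)\left(\frac{1+\IP(x^i)/\IP(x)}{1+e^{-2x_ih_i(x)}}-1\right)=0\quad\text{for all }x.\label{eq:balance}
\end{equation}

\begin{rem}
For symmetric $J$ and any $r$, the solution is the Curie-Weiss measure $\IP(x)\propto\exp(\frac12\sum_{\lambda,\mu}K_{\lambda\mu}S_\lambda S_\mu)$ of \cite{BFGT}, since it makes every summand vanish. Identifiability needs some assumption on the population. For two single voters with equal rates, $\IP_J$ depends only on $\tanh J_{12}+\tanh J_{21}$.
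\end{rem}

Whenever we let $N\to\infty$, all rates equal $1$ and $N_\lambda=\alpha_\lambda N$ with fixed $\alpha_\lambda>0$. Set $\sa:=\diag(\sqrt{\alpha_\lambda})$. The vector $\bm:=(S_\lambda/N_\lambda)_\lambda$ then follows the mean-field equation
\begin{equation}
\dot m=\tanh(\sa^{-1}J\sa\,m)-m,\label{eq:ode}
\end{equation}
where $\tanh$ acts on each coordinate (see Theorem \ref{thm:kurtz}).

\begin{defn}
\label{def:phase}Let $m^*$ be an equilibrium of (\ref{eq:ode}), and set $v_\lambda:=1-(m_\lambda^*)^2$, $V:=\diag(v_\lambda)$, and $A:=I-VJ$. We call $m^*$ a \emph{phase} if all eigenvalues of $A$ have positive real part. Its \emph{covariance matrix} is the positive definite solution $\Sigma$ of
\begin{equation}
A\Sigma+\Sigma A^T=2V.\label{eq:lyap}
\end{equation}
The phase is \emph{disordered} if $m^*=0$ and \emph{ordered} otherwise. We set $d:=4$ in the first case and $d:=3$ in the second, and $\eta:=N^{1-d/2}$.
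\end{defn}

\begin{notation}
The letters $c,C$ denote positive constants independent of $N$ and $n$. We write $O_p$ for boundedness in probability, $e_\lambda$ for the coordinate vectors, and $\|\cdot\|$ for the operator norm. `Almost all' refers to Lebesgue measure.
\end{notation}

\section{\label{sec:sampling}Sampling}

A sample consists of $n$ independent voting configurations. For large populations we follow \cite{FV} in considering one phase at a time. Let $\cC\subset(-1,1)^M$ be a sufficiently small closed cube centred at the phase $m^*$ and independent of $N$. The observations have the distribution
\[
\IP_J^*:=\IP_J(\,\cdot\mid\bm\in\cC),
\]
whose expectation we denote by $\IE^*$. The conditioning is often immaterial.

\begin{prop}
\label{prop:basin}Suppose the solution of (\ref{eq:ode}) converges to $m^*$ or $-m^*$ for a dense set of initial values in $[-1,1]^M$. Then $\IP_{J'}(\bm\notin\cC\cup-\cC)\leq Ce^{-cN}$ for $J'=J$, and for all $J'$ close enough to $J$ which have $m^*$ as an equilibrium.
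\end{prop}

The hypothesis holds with $m^*=0$ if $\|J\|<1$, because $|\sa m|$ then decays exponentially. This includes the high temperature regime of \cite{BFGT}. It holds with $m^*\neq0$ if $J$ has rank one, positive entries, and trace above $1$, in which case (\ref{eq:ode}) reduces to a scalar equation. Under the hypothesis, and for $n$ polynomial in $N$, a sample from $\IP_J$ is a sample from $\IP_J^*$ with independent random signs, up to an error that vanishes in total variation. In an ordered phase, the signs can be aligned with the first observation. Theorem \ref{thm:n} then applies to unconditioned samples, with $J'$ close to $J$ in its second statement.

\begin{defn}
Let $\hat m$ be the empirical mean of $\bm$, and $\hat\Sigma$ the empirical covariance matrix of $(S_\lambda/\sqrt{N_\lambda})_\lambda$. For $p\in\IR^M$, let $\hat\kappa(p)$ be the $d$-th cumulant of the empirical distribution of $\sum_\lambda p_\lambda S_\lambda/\sqrt{N_\lambda}$, divided by $d!\,\eta$. We write $m_N,\Sigma_N,\kappa_N$ for the same quantities computed under $\IP_J^*$.
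\end{defn}

Thus $\hat\kappa$ and $\kappa_N$ are forms of degree $d$ in $p$. Given such a form $\kappa$ and a matrix $\Gamma$, set
\begin{equation}
R(\Gamma;p):=p^T(I-\Gamma\Sigma^{-1})\nabla\kappa(p)+\sum_{\lambda=1}^M\gamma_\lambda\,P_\lambda\big(p_\lambda,(\Sigma p)_\lambda,(\Gamma p)_\lambda\big),\label{eq:R}
\end{equation}
where
\begin{align*}
\gamma_\lambda&:=\frac1{3\alpha_\lambda},&P_\lambda(p,y,g)&:=pg^3+3p^2yg+2p^3(y-g)-p^4&&\text{if }d=4,\\
\gamma_\lambda&:=\frac{m_\lambda^*}{v_\lambda\sqrt{\alpha_\lambda}},&P_\lambda(p,y,g)&:=pg^2+v_\lambda p^2(y+g)&&\text{if }d=3.
\end{align*}

\begin{prop}
\label{prop:limit}For every phase there is a unique form $\kappa$ of degree $d$ such that $R(VJ\Sigma;\cdot)=0$. As $N\to\infty$,
\[
m_N=m^*+O(N^{-1/2}),\qquad\Sigma_N=\Sigma+O(\eta),\qquad\kappa_N=\kappa+O(\eta).
\]
\end{prop}

Both propositions are proved in Section \ref{sec:props}.

\section{\label{sec:est}Estimation of $J$}

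By (\ref{eq:lyap}), the symmetric part of $VJ\Sigma$ is $W:=\Sigma-V$. It remains to find the antisymmetric part $\Omega$. The equation $R(W+\Omega;\cdot)=0$ is non-linear in $\Omega$, but it has enough linear consequences. For $\lambda<\mu$, let $R_{ab}$ be the coefficient of $p_\lambda^ap_\mu^b$ in $R(W+\Omega;p)$, and set
\[
E_{\lambda\mu}(\Omega):=\begin{cases}
\gamma_\mu R_{12}-\gamma_\lambda R_{21}&\text{if }d=3,\\
(\gamma_\lambda W_{\lambda\lambda}+\gamma_\mu W_{\mu\mu})(\gamma_\mu R_{13}+\gamma_\lambda R_{31})-2\gamma_\lambda\gamma_\mu W_{\lambda\mu}R_{22}&\text{if }d=4.
\end{cases}
\]
These functions are affine in $\Omega$. Indeed, write $\omega:=\Omega_{\lambda\mu}$. For $d=3$, the non-linear parts of $R_{12}$ and $R_{21}$ are $\gamma_\lambda\omega^2$ and $\gamma_\mu\omega^2$. For $d=4$, those of $R_{13}$, $R_{31}$, and $R_{22}$ are
\[
\gamma_\lambda(3W_{\lambda\mu}\omega^2+\omega^3),\qquad\gamma_\mu(3W_{\lambda\mu}\omega^2-\omega^3),\qquad3(\gamma_\lambda W_{\lambda\lambda}+\gamma_\mu W_{\mu\mu})\omega^2.
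\]
They cancel in both cases.

\begin{defn}
\label{def:est}If $|\hat m|\leq N^{-1/4}$, use $d=4$ and replace $\hat m$ by $0$. Otherwise, use $d=3$. Form $\hat V$, $\hat W$, and the functions $E_{\lambda\mu}$ from $(\hat m,\hat\Sigma,\hat\kappa)$ in place of $(m^*,\Sigma,\kappa)$. Let $\hat\Omega$ be the antisymmetric solution of the $\binom M2$ linear equations $E_{\lambda\mu}=0$, and set
\[
\hat J:=\hat V^{-1}(\hat W+\hat\Omega)\hat\Sigma^{-1}.
\]
For $M=2$, define $\check J$ by the same formula, with $\hat\Omega$ the antisymmetric least squares solution of
\begin{equation}
(\hat W+\Omega)\hat\Sigma^{-1}\sa\,\hat m=\hat V\sa\artanh\hat m.\label{eq:two}
\end{equation}
Either estimator is set to $0$ on samples for which it is undefined.
\end{defn}

\begin{rem}
In the disordered phase, $\hat J=I-\hat\Sigma^{-1}+\hat\Omega\hat\Sigma^{-1}$. Up to centring, $I-\hat\Sigma^{-1}$ is the estimator of \cite{BFGT}, and the last term supplies the direction. Once the empirical moments are known, the number of arithmetic operations does not depend on $N$.
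\end{rem}

\section{\label{sec:results}Theoretical Results}

The first theorem concerns a fixed finite population.

\begin{thm}
\label{thm:id}Let $N_0:=2^{2M+1}(2M+2)!$. The following statements hold:
\begin{enumerate}
\item Suppose $N_\lambda\geq75M^3$ and every other group has at least two voters. For almost all $(J,r)$, every $(J',r')$ with $\IP_{J',r'}=\IP_{J,r}$ satisfies $J'_{\lambda\mu}=J_{\lambda\mu}$ for all $\mu$. In particular, $J'=J$ if all groups have at least $75M^3$ voters.
\item Fix $r$. Suppose that all $N_\lambda\geq4$, or that all $N_\lambda=1$ and $M\geq200$. For almost all $J$, only finitely many $J'$ satisfy $\IP_{J',r}=\IP_{J,r}$.
\item Fix $r$ and suppose all $N_\lambda\geq N_0$. For almost all $J$, the equality $\IP_{J',r}=\IP_{J,r}$ implies $J'=J$.
\item The conclusion of statement 3 also holds for every symmetric $J$. Thus, if all $N_\lambda\geq N_0$, a non-symmetric coupling matrix never produces a Curie-Weiss measure.
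\end{enumerate}
\end{thm}

The competing parameters $J',r'$ are arbitrary. See Section \ref{sec:proofid} for the proof.

\begin{rem}
The proofs of statements 1 and 3 also exclude complex competitors. By part 3 of Theorem \ref{thm:ag}, each of the identified numbers $e^{4K_{\lambda\mu}}$ is therefore a rational function of the stationary probabilities. Inserting empirical frequencies gives, for fixed group sizes and almost all parameters, an estimator with error $O_p(n^{-1/2})$.
\end{rem}

The second theorem describes how the required sample size grows with the population.

\begin{thm}
\label{thm:n}Let all rates equal $1$, let $N_\lambda=\alpha_\lambda N$ with $N\to\infty$, and let the sample be drawn from $\IP_J^*$ for a phase $m^*$. The following statements hold:
\begin{enumerate}
\item For almost all $J$ and every phase of $J$, if $n/N^{d-2}\to\infty$, then
\[
\hat J-J=O_p\left(\sqrt{N^{d-2}/n}+N^{1-d/2}\right).
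\]
\item For every $J$ and every phase, the matrices $J'$ with the same phase and the same covariance matrix form an affine space. Its dimension is $\binom M2$ if $m^*=0$ and $\binom{M-1}2$ otherwise. For each such $J'$ and sufficiently small $\cC$,
\[
d_{\mathrm{TV}}\big((\IP_J^*)^{\otimes n},(\IP_{J'}^*)^{\otimes n}\big)\leq C\sqrt{n/N^{d-2}}.
\]
Hence, if $J'\neq J$ and $n/N^{d-2}\to0$, no estimator is consistent at both $J$ and $J'$.
\item If $M=2$, $m^*\neq0$, and $n\to\infty$, then $\check J-J=O_p(n^{-1/2}+N^{-1/2})$, with no exceptional $J$.
\end{enumerate}
\end{thm}

See Section \ref{sec:proofn} for the proof. A large population is nearly Gaussian within a phase, and a Gaussian distribution forgets the direction of influence. The remaining information lies in a correction of size $\eta$.

\section{\label{sec:example}An Example with Two Groups}

For $0<b<1$, consider
\[
J=\begin{pmatrix}0&0\\b&0\end{pmatrix},\qquad J'=\frac1{2+b^2}\begin{pmatrix}-b^2&2b\\0&b^2\end{pmatrix},\qquad\Sigma=\begin{pmatrix}1&b/2\\b/2&1+b^2/2\end{pmatrix}.
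\]
Under $J$, group 2 follows group 1 and has no effect on it. Under $J'$, the roles are reversed. Both matrices have norm below $1$, and both disordered phases have covariance matrix $\Sigma$. By Proposition \ref{prop:basin} and Theorem \ref{thm:n}, a sample of $n\ll N^2$ votes cannot tell which group leads.

A sample of $n\gg N^2$ votes can. Under $J$, the coefficients of $p_1^4$ and $p_1^3p_2$ in $R=0$ give $\nabla\kappa(e_1)=-\gamma_1\Sigma e_1-\frac14\gamma_2b^3e_2$. The second coordinate of $\Sigma^{-1}\nabla\kappa(e_1)$ is thus non-zero. So the coefficient of $p_1^4$ in $R(W+\Omega;p)$ vanishes for only one $\Omega$, and $J'$ has a different form $\kappa$. The statistic $\hat\kappa$ detects the difference.

\section{\label{sec:proofs}Proofs of the Results}

\subsection{\label{sec:proofid}Proof of Theorem \ref{thm:id}}

Set $z_{\lambda\mu}:=e^{2K_{\lambda\mu}}$. Each $e^{2h_i(x)}$ is a Laurent monomial in $z$. By Cramer's rule, the stationary probabilities are rational functions of $(z,r)$, with a denominator that does not vanish at positive parameters. We admit complex parameters from the Zariski open set on which this denominator, the entries of $z$ and $r$, the numbers $1+e^{2h_i(x)}$, and the values $\IP(x)$ are all non-zero. Equation (\ref{eq:balance}) and the permutation invariance persist there.

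A hypersurface meets the positive parameters in a null set. By Theorem \ref{thm:ag}, the parameters which have a complex competitor either lie in a hypersurface or are dense. It therefore suffices to exclude competitors near well-chosen parameters. The difficulty is that complex competitors may escape to infinity or approach poles of $\tanh$.

\subsubsection{Statement 1}

We may take $\lambda=1$.

\emph{Step 1: equations for one row.} Fix a voter $i$ in group 1. This voter sees the state $y=(k,s)$, where $k:=S_1-x_i$ and $s:=(S_2,\ldots,S_M)$. Set $\chi(y):=\prod_\mu z_{1\mu}^{y_\mu}$ and $\sigma:=\chi/(1+\chi)$. The stationary flows between $\{S_1<k\}$ and $\{S_1>k\}$ balance. After cancelling $r_1N_1$, this reads
\[
\IE[\sigma(y)\mid k]=\IP(x_i=1\mid k).
\]
Let $w_k(s):=\IP_{J,r}(s\mid k)$. The first row $z'$ of any competitor, with corresponding functions $\chi',\sigma'$, thus satisfies
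\begin{equation}
\sum_sw_k(s)\,u(k,s)=0\quad\text{for all }k,\qquad u:=\sigma'-\sigma.\label{eq:cut}
\end{equation}
Let $\mathcal E$ be the set of complex $(z,r)$ for which (\ref{eq:cut}), with denominators cleared, has a solution $z'\in(\IC\setminus\{0\})^M$ such that $\chi'$ never equals $-1$ and $(z'_\mu)^2\neq z_{1\mu}^2$ for some $\mu$. We suppose that $\mathcal E$ lies in no hypersurface and derive a contradiction. By Theorem \ref{thm:ag}, $\mathcal E$ contains a dense set of positive parameters.

\emph{Step 2: a slow group followed by fast ones.} Set $L:=12M(M+1)+2$. Since $4M(L+1)\leq75M^3$, we can choose $M$ disjoint runs of $L+1$ adjacent values of $S_1$ in $(N_1/2,N_1]$, numbered in increasing order. Let $I_\mu$ consist of the $L$ midpoints between adjacent values of run $\mu$. For $\mu\geq2$, choose $t_\mu$ strictly between runs $\mu-1$ and $\mu$. Put $b_\mu:=1/t_\mu$ if $N_\mu$ is even and $b_\mu:=2/t_\mu$ if it is odd. With $Q:=-I$, define
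\[
H_l(s):=l\,b\cdot s+\tfrac12s^TQs.
\]
Each coordinate of the maximiser is the admissible margin closest to $lb_\mu$. So $H_l$ has the same unique maximiser $\phi_\mu$ for all $l$ in run $\mu$, and $\phi_\mu-\phi_{\mu-1}=2e_\mu$. We now perturb $b$ and the symmetric matrix $Q$ slightly. We keep these properties and make the numbers $b_\mu$ and $Q_{\mu\nu}$, $\mu\leq\nu$, linearly independent over $\mathbb Q$.

For $\beta\in\mathbb N$, let the first row of $K$ be zero, and let $K_{\mu1}=\beta b_\mu$, $K_{\mu\nu}=\beta Q_{\mu\nu}$, and $r_\mu=1$ for $\mu,\nu\geq2$. The votes in group 1 are then independent and uniform. As $r_1\to0$, every limit point of $\IP_{J,r}$ is stationary for the process with group 1 frozen. Given $S_1=l$, it therefore assigns weights proportional to $e^{\beta H_l(s)}$ to the configurations of the other groups. The limit of $w_k$ is the average of the resulting laws of $s$ for $l=k\pm1$.

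By density, we can thus choose for each $\beta$ a positive point of $\mathcal E$ such that, as $\beta\to\infty$, the first row of $K$ tends to $0$ and
\begin{equation}
\ln w_k(s)=\beta\Psi_k(s)+O(1),\qquad\Psi_k(s):=\max_{\eps=\pm1}(k+\eps)\,b\cdot(s-\phi)+\tfrac12(s^TQs-\phi^TQ\phi)\label{eq:trop}
\end{equation}
for $k\in I_\mu$ and $\phi=\phi_\mu$. In particular, $w_k(\phi)\to1$. Let $z'$ be a corresponding solution of (\ref{eq:cut}). We pass to a subsequence along which each $\chi'(y)$ converges in $\IC\cup\{\infty\}$ and the finitely many sequences compared below have comparable orders of growth.

\emph{Step 3: poles have few orders of growth.} Call $y$ a pole if $\chi'(y)\to-1$. At other states, $u(y)$ is bounded. At a pole, let $\ell(y)$ be the principal logarithm of $\chi'(y)^2$. Then $\ell(y)\to0$, and $|u(y)|$ has the order of $1/|\ell(y)|$.

If an integer combination of poles vanishes, the same combination of their logarithms lies in $2\pi\mathrm i\IZ$ and tends to $0$, so it eventually vanishes. Divide the poles into classes according to the order of growth of $|u|$, up to bounded factors. It follows that a pole does not lie in the linear span of the poles of strictly faster classes. There are therefore at most $M$ classes.

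\emph{Step 4: few values of $k$ are affected.} Fix $\mu$ and $\phi=\phi_\mu$. Call $k\in I_\mu$ bad if $u(k,\phi)$ does not tend to $0$. For bad $k$, the largest term of (\ref{eq:cut}) is bounded away from zero, and its order is attained at two points $s\neq s'$. Each of $(k,s)$ and $(k,s')$ is either a pole, or equal to $(k,\phi)$ with $|u|$ of order $1$. We count the latter possibility as one more class, the slowest.

By (\ref{eq:trop}), the two classes determine the number $\Psi_k(s)-\Psi_k(s')$. Let $\eps,\eps'$ be maximising signs in (\ref{eq:trop}) for $s,s'$. By rational independence, the classes and the signs determine
\[
T:=ss^T-s's'^T\qquad\text{and}\qquad\xi:=(k+\eps)s-(k+\eps')s'.
\]
The two classes are different. Otherwise $\Psi_k(s)=\Psi_k(s')$ and $T=0$, so $s'=-s\neq0$. This is impossible, because $b\cdot s\neq0$ and the maximum in (\ref{eq:trop}) is strictly increasing in $b\cdot s$.

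Let $(k,s)$ belong to the faster class. We show that given classes and signs allow at most three values of $k$. If $(k,s')$ is not a pole, then $s'=\phi$. In that case $T$ determines $s$ up to sign, and $\xi$ then determines $k$.

If $(k,s')$ is a pole, Step 3 provides a linear functional $(k,s)\mapsto f_0k+f\cdot s$, depending only on the classes, which vanishes on the faster class and at no point of the slower one. Put $a:=f\cdot s=-f_0k$ and $a':=f\cdot s'\neq a$. The numbers
\[
\tau:=f^TTf=a^2-a'^2\qquad\text{and}\qquad\zeta:=f\cdot\xi=(k+\eps)a-(k+\eps')a'
\]
are determined. If $\tau=0$, then $a'=-a\neq0$ and $\zeta=-f_0k(2k+\eps+\eps')$, which has at most two solutions $k$. If $\tau\neq0$, we eliminate $a'$ and obtain
\[
(k+\eps')^2(f_0^2k^2-\tau)=\big(f_0k(k+\eps)+\zeta\big)^2.
\]
This equation has degree at most three. It is not an identity: for $f_0=0$ only the right hand side is constant, and for $f_0\neq0$ the left hand side is not the square of a polynomial.

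Hence $I_\mu$ contains at most $3\cdot4\cdot\binom{M+1}2=L/2-1$ bad values. It therefore contains two adjacent values that are not bad.

\emph{Step 5: conclusion.} If $k\in I_\mu$ is not bad, then $\chi'(k,\phi_\mu)\to1$. Two adjacent values give $(z'_1)^2\to1$. Comparing consecutive runs then gives $(z'_\mu)^2\to1$ for all $\mu$, and so $\chi'(y)\to1$ for all $y$. Along a subsequence, $z'$ tends to a vector of signs whose monomials are all $1$. Multiplying $z'$ by this vector changes neither $\chi'$ nor the squares, so we may assume that $z'_\mu\to1$.

Set $\delta_\mu:=\frac12\ln(z'_\mu/z_{1\mu})$. Then $0\neq\delta\to0$ and $u(y)=\frac12\delta\cdot y+o(|\delta|)$. Equation (\ref{eq:cut}) gives $\delta\cdot(k,\phi_\mu)=o(|\delta|)$ for all $\mu$ and $k\in I_\mu$. These vectors span $\IR^M$, which is a contradiction.

\subsubsection{Statement 2}

From now on $r$ is fixed. By Theorem \ref{thm:ag}, it suffices to prove the following lemma.

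\begin{lem}
\label{lem:rank}Under the assumptions of statement 2, the differential of $K\mapsto\IP$ is injective at almost every symmetric $K$.
\end{lem}

\begin{proof}
Let $\dot K$, not necessarily symmetric, lie in the kernel, and let $\dot h_i$ be its fields. Differentiating (\ref{eq:balance}) at a symmetric $K$ gives
\begin{equation}
\sum_ir(i)\big(x_i-\tanh h_i(x)\big)\dot h_i(x)=0\quad\text{for all }x.\label{eq:lin}
\end{equation}
The minors of this linear system are analytic in $K$. So we need only one symmetric $G$ for which the limit of the system at $K=\beta G$, $\beta\to\infty$, has full column rank. If voter $i$ opposes their field in $x$ and all other voters strictly agree with theirs, the limiting equation is $\dot h_i(x)=0$.

If all $N_\lambda\geq4$, take $G=I$. Let all groups be unanimous, except for one dissenter $i$ in group $\lambda$. Then row $\lambda$ of $\dot K$ is orthogonal to all vectors $(\pm N_1,\ldots,\pm(N_\lambda-1),\ldots,\pm N_M)$, and so it vanishes.

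If all $N_\lambda=1$, set $L:=\lceil\sqrt M\rceil\geq15$. Place the voters on an $L\times L$ board, leaving at most two cells empty in each row and column. Let $G_{ij}=1$ if $i\neq j$ share a row or column, and $G_{ij}=0$ otherwise. Every voter has at least $2(L-3)$ neighbours. Consider the configuration $x\equiv-1$, and those which equal $1$ exactly on the intersection of $L-5$ rows with $L-5$ columns. They span $\IR^M$. In each of them, every voter disagrees with at most $L-5$ neighbours, so $x_j(Gx)_j\geq4$ for all $j$. Thus $i$ is the only voter opposing their field in $x^i$, and all others strictly agree with theirs. We get $\dot h_i(x)=\dot h_i(x^i)=0$ on a spanning set, and $\dot K=0$.
\end{proof}

\subsubsection{Statement 3}

Choose a symmetric $K^0$ at which the differential is injective and such that, for each $\lambda$, the numbers $|K^0_{1\lambda}|,\ldots,|K^0_{M\lambda}|$ are distinct and non-zero. Let $z^0$ be the corresponding parameter, and write $\IP_z$ for the stationary vector at $z$.

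\begin{lem}
\label{lem:proper}If $\IP_z\to\IP_{z^0}$ along a sequence of complex parameters $z$, then every monomial $e^{2h_i(x)}$ converges to its value at $z^0$.
\end{lem}

\begin{proof}
We may pass to subsequences freely. Fix $\lambda$ and the votes of all other groups. Let $j\in\{1,\ldots,N_\lambda-1\}$ be the number of positive votes in group $\lambda$. Group and vote divide the voters into at most $2M$ non-empty types $e=(\mu,\pm)$. Let $n_e(j)$ be the total rate of type $e$. It equals $r_\lambda j$ or $r_\lambda(N_\lambda-j)$ if $\mu=\lambda$, and is constant otherwise.

For type $e$ we have $e^{-2x_ih_i}=A_eB_e^j$. At $z^0$, this becomes $a_eb_e^j$, where $a_e>0$ and the $b_e=e^{\mp4K^0_{\mu\lambda}}$ are distinct and different from $1$. Set $\rho_e(j):=1+a_eb_e^j$. Since $\IP_{z^0}$ is a Curie-Weiss measure, (\ref{eq:balance}) gives
\begin{equation}
\sum_en_e(j)\,\frac{\rho_e(j)+o(1)}{1+A_eB_e^j}=\sum_\mu r_\mu N_\mu.\label{eq:line}
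\end{equation}

\emph{Step 1: choice of a progression.} Call $e$ regular if $A_e,B_e$ have finite non-zero limits $\bar A_e,\bar B_e$. We may assume that for every other type, $A_eB_e^j$ tends to $0$ or $\infty$ for all but at most one $j$. Its modulus is monotone in $j$. After removing one value of $j$ per type, we find an interval $\mathcal I$ of at least $N_\lambda/(2M+1)-1$ integers on which $(1+A_eB_e^j)^{-1}$ tends to a constant $0$ or $1$ for every non-regular type.

For regular $e$, the set $Z_e:=\{j\in\IZ:1+\bar A_e\bar B_e^j=0\}$ is a residue class or has at most one element. Start with $\mathcal P=\IZ$. If $l$ of the sets $Z_e$ do not contain $\mathcal P$, and one of them has relative density at least $1/l$ in $\mathcal P$, intersect $\mathcal P$ with it and repeat. We end with a progression $\mathcal P=j_0+q\IZ$, where $q\leq(2M)!$. Call a regular type polar if $\mathcal P\subset Z_e$. Let $G(j)$ be the product of $1+\bar A_e\bar B_e^j$ over the remaining regular types. Its zeros have relative density below $1$, so $G$ has no zero on some subprogression $\mathcal P'\subset\mathcal P$.

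By the choice of $N_0$, the set $\mathcal I\cap\mathcal P$ has at least $D:=(2M+1)2^{2M+1}$ points. Consider the span of all products with one factor from $\{1,j\}$, one from $\{1\}\cup\{b_e^j\}_e$, one from $\{1,j\}$ for each polar type, and one from $\{1,\bar B_e^j\}$ for each other regular type. This space is shift invariant and has dimension at most $D$. By the Cayley-Hamilton theorem, an element that vanishes on $\mathcal I\cap\mathcal P$ vanishes on $\mathcal P$.

\emph{Step 2: there are no polar types.} For polar $e$, write $1+A_eB_e^{j_0+ql}=1-\xi\zeta^l$ with $\xi,\zeta\to1$, and set $\delta_e:=|1-\xi|+|1-\zeta|>0$. We may assume that $(1+A_eB_e^j)/\delta_e$ converges on $\mathcal P$ to an affine function $\ell_e\not\equiv0$. With $\delta:=\min\delta_e$, we may also assume $\delta/\delta_e\to\theta_e$, where some $\theta_e=1$. Multiply (\ref{eq:line}) by the denominators of all regular types and by $\delta/\prod\delta_e$. The limit is
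\[
G(j)\sum_{e\text{ polar}}\theta_e\,n_e(j)\,(1+a_eb_e^j)\prod_{e'\neq e\text{ polar}}\ell_{e'}(j)=0.
\]
By Step 1, this holds on $\mathcal P$, so the sum vanishes on $\mathcal P'$. That contradicts the linear independence of $1$ and the $b_e^j$ over the polynomials.

\emph{Step 3: isolating group $\lambda$.} Multiply (\ref{eq:line}) by the denominators of the regular types and pass to the limit. By Step 1, we obtain an identity $F_0(j)+jF_1(j)=0$ on $\mathcal P$, where $F_0,F_1$ are sums of geometric sequences. Hence $F_1=0$ on $\mathcal P$. Only the types $\pm:=(\lambda,\pm)$ contribute to $F_1$. Writing $\bar p_\pm$ for the limits of $(1+A_\pm B_\pm^j)^{-1}$ on $\mathcal I$, extended by the same formulae, we get
\begin{equation}
\rho_+\bar p_+=\rho_-\bar p_-\quad\text{on }\mathcal P'.\label{eq:pm}
\end{equation}
A negative voter at $j$ has the same field as a positive voter at $j+1$. So both types are regular or neither is. If neither is, one of $\bar p_\pm$ is $0$ and the other is $1$, contradicting (\ref{eq:pm}).

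Let $Y(j)$ be the limit of $e^{2h_i}$ for a positive voter, and $y(j)$ its value at $z^0$. These are geometric sequences with ratios $B\neq0$ and $b\neq1$. Equation (\ref{eq:pm}) becomes $Y(1+y)(1+BY)=y(1+Y)(1+by)$, that is,
\[
Y+BY^2+ByY^2=y+by^2+by^2Y\quad\text{on }\mathcal P'.
\]
Write $|B|=b^\theta$. The ratios of the six terms have moduli $b^t$ with $t=\theta,2\theta,1+2\theta,1,2,2+\theta$. Terms with different $t$ cannot cancel, and the largest $t$ occurs only once unless $\theta\in\{0,1\}$. If $\theta=0$, the terms with $t=2$ give $1+Y=0$, although $G$ has no zero on $\mathcal P'$. So $\theta=1$. The terms with $t=1$ give $Y=y$ on $\mathcal P'$, and those with $t=2$ give $B=b$. Thus $Y=y$ for all $j$.
\end{proof}

Let $\mathcal E$ be the set of $z$ for which some complex $z'$ has $\IP_{z'}=\IP_z$ and $(z'_{\lambda\mu})^2\neq z_{\lambda\mu}^2$ for some $\lambda,\mu$. Suppose that $z\to z^0$ within $\mathcal E$. Each $(z'_{\lambda\mu})^2$ is a quotient of two of the monomials in Lemma \ref{lem:proper}. As in Step 5 above, we can therefore change signs in $z'$, without changing the monomials, so that $z'\to z^0$ along a subsequence. But $z\mapsto\IP_z$ is injective near $z^0$, which is a contradiction. So $\mathcal E$ is not dense, and by Theorem \ref{thm:ag} it lies in a hypersurface.

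\subsubsection{Statement 4}

Take $z^0$ to be the parameter of the symmetric matrix $J$, and $z$ that of $J'$. Then (\ref{eq:line}) holds without the error term and with positive $A_e,B_e$. All types are regular and all $Z_e$ are empty. The derivation of (\ref{eq:pm}) now needs no assumption on the $b_e$, and gives that equation for all $j\in\IZ$. With $\sigma:=y/(1+y)$ and $\sigma':=Y/(1+Y)$, it reads
\[
\frac{\sigma'(j)}{\sigma(j)}=\frac{1-\sigma'(j+1)}{1-\sigma(j+1)}.
\]
So $\sigma'-\sigma$ either vanishes or alternates in sign. It has the sign of the affine function $\ln(Y/y)$, and hence it vanishes. All fields agree, and $J'=J$.

\subsection{\label{sec:props}Proofs of Propositions \ref{prop:basin} and \ref{prop:limit}}

Set $Y_\lambda:=\sqrt{N_\lambda}(\bm_\lambda-m_\lambda^*)$. This vector is a Markov process, whose generator we call $\mathcal L$. The coordinate $Y_\lambda$ jumps by $\pm2/\sqrt{N_\lambda}$ at rate
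\begin{equation}
q_\lambda^\pm=\frac{N_\lambda}4(1\mp\bm_\lambda)\big(1\pm\tanh(g_\lambda\pm J_{\lambda\lambda}/N_\lambda)\big),\qquad g_\lambda:=\artanh m_\lambda^*+\frac{(JY)_\lambda}{\sqrt{N_\lambda}}.\label{eq:rates}
\end{equation}
Let $\mathcal L_\cC$ be the generator on $\cC$ with all jumps out of $\cC$ suppressed. Let $\partial$ be the set of states with a neighbour on the other side of the boundary of $\cC$.

\begin{lem}
\label{lem:local}For small $\cC$ and large $N$, we have $\IE^*e^{c|Y|^2}\leq C$ and $\IP_J(\partial)\leq Ce^{-cN}\IP_J(\bm\in\cC)$. Moreover, $|\IE^*\mathcal L_\cC f|\leq Ce^{-cN}\max|f|$ for every function $f$ on the states in $\cC$.
\end{lem}

\begin{proof}
Let $F:=Y^T\Sigma^{-1}Y$. The drift of $Y$ is $-AY+O((1+|Y|^2)/\sqrt N)$, and (\ref{eq:lyap}) gives $\nabla F\cdot AY\geq c|Y|^2$. The jumps of $F$ are $O((1+|Y|)/\sqrt N)$. Hence, for small $\theta,\varrho>0$,
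\[
\mathcal Le^{\theta F}\leq(C-c|Y|^2)e^{\theta F}\quad\text{on }\{F<\varrho N\}.
\]
The function $\mathcal Le^{\theta\min(F,\varrho N)}$ is at most $\mathcal Le^{\theta F}$ on this set and at most $0$ elsewhere. Its stationary mean is zero, so
\[
\IE\big[e^{\theta F};F<\varrho N\big]\leq C\,\IP_J(|Y|\leq C).
\]
The first two claims follow if $\cC$ lies inside the open ellipsoid $\{F<\varrho N\}$, which is independent of $N$ in the variable $\bm$. For the third, extend $f$ by zero and use $\IE\mathcal Lf=0$. The jumps across the boundary contribute at most $CN\max|f|\,\IP_J(\partial)$.
\end{proof}

The same $F$ and the same constants work for all $J'$ near $J$ which have $m^*$ as an equilibrium.

\subsubsection{Proposition \ref{prop:basin}}

We observe the process at its revision times, which does not change the stationary distribution. Given a small $\delta>0$, choose a finite $\delta$-net of $[-1,1]^M$ whose points are attracted to $\pm m^*$. From any state, the lattice point nearest to some net point is reached by $l_\lambda\leq\delta N$ flips of one sign in each group $\lambda$. The next revisions perform such flips with probability at least
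\[
\prod_\lambda l_\lambda!\,(c/N)^{l_\lambda}\geq e^{-CN\delta\ln(1/\delta)}.
\]
For $J'$ near $J$, the solutions of (\ref{eq:ode}) from the net points enter the interior of $\cC\cup-\cC$ in bounded time. By Theorem \ref{thm:kurtz}, there is a constant $T$ such that, from any state, the process visits $\cC\cup-\cC$ within $TN$ revisions with probability at least $\frac12e^{-CN\delta\ln(1/\delta)}$. In stationarity, the probability of entering that set from outside during this period is at most $2(TN+1)\IP_{J'}(\partial)\leq CTNe^{-cN}$. Comparing the two bounds for small $\delta$ proves the claim.

\subsubsection{Proposition \ref{prop:limit}}

We have $e^{-p\cdot Y}\mathcal Le^{p\cdot Y}=\sum_{\lambda,\pm}q_\lambda^\pm(e^{\pm2p_\lambda/\sqrt{N_\lambda}}-1)$. Without the shifts $J_{\lambda\lambda}/N_\lambda$ in (\ref{eq:rates}), the contribution of group $\lambda$ is
\[
\frac{N_\lambda}2\left[(\tanh g_\lambda-\bm_\lambda)\sinh\frac{2p_\lambda}{\sqrt{N_\lambda}}+(1-\bm_\lambda\tanh g_\lambda)\left(\cosh\frac{2p_\lambda}{\sqrt{N_\lambda}}-1\right)\right].
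\]
We expand in $N^{-1/2}$. If $m^*=0$, only even powers occur. The result is
\begin{equation}
e^{-p\cdot Y}\mathcal Le^{p\cdot Y}=-p^TAY+p^TVp-\eta\,\Pi(p,Y)+O(\eta^2),\label{eq:expand}
\end{equation}
where $\Pi(p,Y)$ is $\sum_\lambda\gamma_\lambda P_\lambda(p_\lambda,Y_\lambda,(VJY)_\lambda)$ plus a polynomial of total degree $d-2$ due to the shifts. We read (\ref{eq:expand}) as an identity of formal power series in $p$. Each coefficient of the remainder is bounded by $C\eta^2(1+|Y|)^C$.

By Lemma \ref{lem:local}, all moments of $Y$ under $\IP_J^*$ are bounded, and $\IE^*\mathcal Lf=O(e^{-cN})$ for every polynomial $f$. Therefore $\Lambda(p):=\ln\IE^*e^{p\cdot Y}$ satisfies, coefficient by coefficient,
\begin{equation}
p^TA\nabla\Lambda(p)=p^TVp-\eta\,\frac{\IE^*[e^{p\cdot Y}\Pi(p,Y)]}{\IE^*e^{p\cdot Y}}+O(\eta^2).\label{eq:cum}
\end{equation}
The operator $p^TA\nabla$ is invertible on the forms of each positive degree, since its eigenvalues are sums of eigenvalues of $A$. This proves that $\kappa$ exists and is unique. It also gives $\Lambda=\frac12p^T\Sigma p+O(\eta)$, which implies the claims about $m_N$ and $\Sigma_N$.

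All moments of $Y$ are thus within $O(\eta)$ of those of $Z\sim\mathcal N(0,\Sigma)$. So the quotient in (\ref{eq:cum}) equals $\IE\,\Pi(p,\Sigma p+Z)+O(\eta)$. Its part of degree $d$ is, up to $O(\eta)$, the sum in (\ref{eq:R}) with $\Gamma=VJ\Sigma$. The part of degree $d$ of $\Lambda$ is $\eta\kappa_N$. Hence $p^TA\nabla(\kappa_N-\kappa)=O(\eta)$, which completes the proof.

\subsection{\label{sec:proofn}Proof of Theorem \ref{thm:n}}

\subsubsection{Statement 1}

By Lemma \ref{lem:local}, the empirical moments of $Y$ have errors $O_p(n^{-1/2})$. Proposition \ref{prop:limit} shows that the estimator selects the correct $d$ with probability tending to $1$, and that
\begin{equation}
\hat m-m^*=O_p(N^{-1/2}),\qquad\hat\Sigma-\Sigma=O_p(n^{-1/2}+\eta),\qquad\hat\kappa-\kappa=O_p(\eta^{-1}n^{-1/2}+\eta).\label{eq:errors}
\end{equation}
For $d=4$, the estimator uses the exact value $m^*=0$. At $(m^*,\Sigma,\kappa)$, the true $\Omega$ solves the system $E_{\lambda\mu}=0$. If the determinant $\Delta$ of this system is non-zero, then $\hat J$ is a smooth function of the data near that point, and (\ref{eq:errors}) gives the stated rate. It remains to show that $\Delta\neq0$ for almost all $J$.

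First let $J$ be diagonal with positive entries. Then $\Sigma=\diag(s_\lambda)$ and $W=\diag(w_\lambda)$, where $w_\lambda=s_\lambda-v_\lambda>0$ and $A_{\lambda\lambda}=v_\lambda/s_\lambda$. Since $P_\lambda(1,s_\lambda,w_\lambda)=s_\lambda^{d-1}$, we get
\[
\kappa(p)=-\sum_\lambda\frac{\gamma_\lambda s_\lambda^d}{d\,v_\lambda}\,p_\lambda^d.
\]
We also have $\partial_gP_\lambda(1,s_\lambda,w_\lambda)=(s_\lambda^{d-1}-w_\lambda^{d-1})/v_\lambda$. So the part of $R(W+\Omega;p)$ that is linear in $\Omega$ equals
\[
\sum_{\lambda\neq\mu}\frac{\gamma_\mu w_\mu^{d-1}}{v_\mu}\,\Omega_{\lambda\mu}\,p_\lambda p_\mu^{d-1}.
\]
The system is therefore diagonal:
\[
E_{\lambda\mu}(\Omega)=\begin{cases}
(\gamma_\lambda^2w_\lambda^2/v_\lambda+\gamma_\mu^2w_\mu^2/v_\mu)\,\Omega_{\lambda\mu}&\text{if }d=3,\\
(\gamma_\lambda w_\lambda+\gamma_\mu w_\mu)(\gamma_\mu^2w_\mu^3-\gamma_\lambda^2w_\lambda^3)\,\Omega_{\lambda\mu}&\text{if }d=4.
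\end{cases}
\]
Thus $\Delta\neq0$ in the ordered phases of $J=2I$, and in the disordered phase of a generic diagonal matrix with entries in $(0,1)$.

For each $d$, the determinant is a rational function of $(J,m^*)$ whose denominator does not vanish at any phase. For $d=4$, its numerator is a non-zero polynomial in $J$, and we are done. For $d=3$, consider the pairs $(J,m)$ with $m\in(-1,1)^M\setminus\{0\}$ and $J\sa m=\sa\artanh m$. They form a bundle of affine spaces over a connected base, hence a connected analytic manifold of dimension $M^2$. The numerator is analytic and not identically zero on this manifold. Its zero set is a null set, and so is the image of that set under $(J,m)\mapsto J$.

\subsubsection{Statement 2}

By (\ref{eq:ode}) and (\ref{eq:lyap}), the matrices in question are $J'=J+V^{-1}\Omega\Sigma^{-1}$, where $\Omega$ is antisymmetric and $\Omega\Sigma^{-1}\sa m^*=0$. Their stability follows from (\ref{eq:lyap}), because $\Sigma$ and $V$ are positive definite. This gives the dimensions.

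Given the margins, the configuration is uniform under both $J$ and $J'$, so it suffices to compare the laws of $Y$. Let $\pi$ be the probability measure proportional to $e^{-F/2}$ on the states in $\cC$. It is the same for $J$ and $J'$. Let $f$ be the density of the law of $Y$ under $\IP_J^*$ with respect to $\pi$. We claim that
\begin{equation}
\mathcal H:=\|\sqrt f-1\|_{L^2(\pi)}\leq C\eta.\label{eq:hell}
\end{equation}
The same bound then holds for $J'$. Squared Hellinger distances are subadditive under products, and the Hellinger distance bounds the total variation distance. So (\ref{eq:hell}) yields the bound $C\eta\sqrt n$ of the statement.

We use Yau's relative entropy method \cite{Yau}, which is applied to stationary states in \cite{GJMM}. Let $q(y,y')$ be the rates of $\mathcal L_\cC$, and set
\[
U(y):=\sum_{y'}\left(\frac{\pi(y')}{\pi(y)}q(y',y)-q(y,y')\right),\qquad\mathcal D:=\sum_{y,y'}\pi(y)q(y,y')\left(\sqrt{f(y')}-\sqrt{f(y)}\right)^2.
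\]
All rates in $\cC$ are of order $N$, so neighbouring states have comparable stationary probabilities and $|\ln f|\leq CN$. We apply Lemma \ref{lem:local} to $\ln f$ and use the inequality $a\ln(b/a)\leq b-a-(\sqrt b-\sqrt a)^2$. Since $\int U\,\mathrm d\pi=0$, we obtain
\begin{equation}
\mathcal D\leq\int(f-1)U\,\mathrm d\pi+Ce^{-cN}.\label{eq:yau}
\end{equation}
At states outside $\partial$, Taylor expansion of (\ref{eq:rates}) and of $\pi(y')/\pi(y)$ in $N^{-1/2}$ gives
\[
U=e^{F/2}\Big[\operatorname{div}\big(e^{-F/2}AY\big)+\sum_\lambda v_\lambda\partial_\lambda^2e^{-F/2}\Big]+O\big(\eta(1+|Y|)^d\big).
\]
For $m^*=0$, there is no term of order $N^{-1/2}$, because reversing the sign of $N^{-1/2}$ exchanges the two directions of jump. The bracket vanishes by (\ref{eq:lyap}). On $\partial$, we have $|U|\leq CN\leq C\eta|Y|^d$. All moments of $Y$ are bounded under both $\pi$ and $f\pi$. Writing $f-1=(\sqrt f-1)(\sqrt f+1)$ and using the Cauchy-Schwarz inequality, we bound the integral in (\ref{eq:yau}) by $C\eta\mathcal H$.

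Next, extend $\sqrt f$ multilinearly to each lattice cell in $\cC$. A cell has side of order $N^{-1/2}$ in the variable $Y$, and $e^{-F/2}$ varies by a bounded factor on it. The variance of $\sqrt f$ under $\pi$ is therefore at most a constant times the variance of the extension under the Gaussian measure conditioned on the union of the cells. The mean squared gradient of the extension is at most $C\math D$. Theorem \ref{thm:bl} gives $\operatorname{Var}_\pi\sqrt f\leq C\mathcal D$. As $\mathcal H^2\leq2\operatorname{Var}_\pi\sqrt f$, we arrive at
\[
\mathcal H^2\leq C\eta\mathcal H+Ce^{-cN},
\]
which proves (\ref{eq:hell}).

\subsubsection{Statement 3}

At the limiting values of the statistics, (\ref{eq:two}) is the equilibrium condition $J\sa m^*=\sa\artanh m^*$ multiplied by $V$. An antisymmetric $2\times2$ matrix is determined by its action on the non-zero vector $\Sigma^{-1}\sa m^*$. So $\check J$ is a smooth function of $(\hat m,\hat\Sigma)$ near $(m^*,\Sigma)$, with value $J$ there. The first two bounds in (\ref{eq:errors}), which hold for any $n\to\infty$, complete the proof.

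\appendix
\section*{Appendix}
\section{Auxiliary Results}

\begin{thm}
\label{thm:ag}Let $Z\subset\IC^a$ be non-empty and Zariski open, and let $\Phi:Z\to\IC^b$ be a regular map.
\begin{enumerate}
\item The set of points of $Z$ for which a finite Boolean combination of polynomial equations in further complex unknowns is solvable either lies in a hypersurface or contains the complement of a hypersurface.
\item If the differential of $\Phi$ is injective at some point, then the fibre of $\Phi$ through every point outside some hypersurface is finite.
\item If a regular function on $Z$ is constant on the fibre of $\Phi$ through every point outside some hypersurface, then it is a rational function of $\Phi$.
\end{enumerate}
\end{thm}

\begin{proof}
These follow from Chevalley's theorem, the theorem on the dimension of fibres, and the birationality of generically injective maps in characteristic zero. See Lectures 3, 7, and 11 of \cite{Ha}.
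\end{proof}

\begin{thm}[Mean-field Limit]
\label{thm:kurtz}If the initial value of $\bm$ converges as $N\to\infty$, then its value after $\lfloor tN\rfloor$ revisions converges in probability to the corresponding solution of (\ref{eq:ode}) at time $t$, uniformly on bounded time intervals.
\end{thm}

\begin{proof}
See \cite{Ku}.
\end{proof}

\begin{thm}[Brascamp-Lieb]
\label{thm:bl}Under $\mathcal N(0,\Sigma)$ conditioned on a convex set with non-empty interior, every Lipschitz function $g$ satisfies $\operatorname{Var}g\leq\|\Sigma\|\,\IE|\nabla g|^2$.
\end{thm}

\begin{proof}
This follows from Theorem 4.1 in \cite{BL}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BFGT}M. Ballesteros, G. Franco Cordova, F. Guillen, and G. Toth. Reconstructing the probability measure of a multi-group Curie-Weiss model with interacting groups. arXiv:2607.21662, 2026.
\bibitem{BNT}M. Ballesteros, I. Naumkin, and G. Toth. Reconstructing the probability measure of a Curie-Weiss model observing the realisations of a subset of spins. arXiv:2508.03452, 2025.
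\bibitem{BL}H. J. Brascamp and E. H. Lieb. On extensions of the Brunn-Minkowski and Pr\'ekopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22:366--389, 1976.
\bibitem{BD}W. A. Brock and S. N. Durlauf. Discrete choice with social interactions. \emph{Rev. Econ. Stud.}, 68:235--260, 2001.
\bibitem{CFT}F. Collet, M. Formentin, and D. Tovazzi. Rhythmic behavior in a two-population mean-field Ising model. \emph{Phys. Rev. E}, 94:042139, 2016.
\bibitem{DHADH}P. Dettling, R. Homs, C. Am\'endola, M. Drton, and N. R. Hansen. Identifiability in continuous Lyapunov models. \emph{SIAM J. Matrix Anal. Appl.}, 44, 2023.
\bibitem{DB}S. L. Dettmer and J. Berg. Inferring the parameters of a Markov process from snapshots of the steady state. arXiv:1707.04114, 2017.
\bibitem{DNB}S. L. Dettmer, H. C. Nguyen, and J. Berg. Network inference in the nonequilibrium steady state. \emph{Phys. Rev. E}, 94:052116, 2016. arXiv:1607.07715.
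\bibitem{FV}M. Fedele and C. Vernia. Inverse problem for multi-species mean field models in the low temperature phase. arXiv:1701.04040, 2017.
\bibitem{FVC}M. Fedele, C. Vernia, and P. Contucci. Inverse problem robustness for multi-species mean-field spin models. \emph{J. Phys. A}, 46:065001, 2013.
\bibitem{Gl}R. J. Glauber. Time-dependent statistics of the Ising model. \emph{J. Math. Phys.}, 4:294--307, 1963.
\bibitem{GB}C. Godr\`eche and A. J. Bray. Nonequilibrium stationary states and phase transitions in directed Ising models. \emph{J. Stat. Mech.}, P12016, 2009.
\bibitem{GJMM}P. Gon\c{c}alves, M. Jara, R. Marinho, and O. Menezes. CLT for NESS of a reaction-diffusion model. \emph{Probab. Theory Related Fields}, 190, 2024.
\bibitem{Ha}J. Harris. \emph{Algebraic Geometry: A First Course}. Springer, 1992.
\bibitem{KT}W. Kirsch and G. Toth. Limit theorems for multi-group Curie-Weiss models via the method of moments. arXiv:2102.05903, 2021.
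\bibitem{Ku}T. G. Kurtz. Solutions of ordinary differential equations as limits of pure jump Markov processes. \emph{J. Appl. Probab.}, 7:49--58, 1970.
\bibitem{RH}C. O. Recke and N. R. Hansen. Identifiability and estimation in continuous Lyapunov models. Preprint, 2026.
\bibitem{SHHK}S. Shimizu, P. O. Hoyer, A. Hyv\"arinen, and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. \emph{J. Mach. Learn. Res.}, 7:2003--2030, 2006.
\bibitem{Yau}H.-T. Yau. Relative entropy and hydrodynamics of Ginzburg-Landau models. \emph{Lett. Math. Phys.}, 22:63--80, 1991.
\end{thebibliography}

\end{document}
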